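\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}

\begin{document}
\title[Robbins-Monro conditions for non-monotone learning rates]{Robbins-Monro conditions for non-monotone learning rates under persistent exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider learning rates depending on the global and local clocks, with no monotonicity in either. We ask when they satisfy the Robbins-Monro conditions for all communicating Markov decision processes and all persistent exploration learning strategies. The answer is a test along deterministic clocks with bounded inter-arrival times. For the square summability condition the test is always necessary and sufficient. For the divergence condition it is necessary and sufficient if one extra visit changes the learning rate by a bounded factor, and it fails if this factor may grow, however slowly. In particular, under persistent exploration the conjecture of Bradtke (1994) is true exactly for aperiodic processes.
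\end{abstract}
\subjclass[2020]{93E35, 62L20}
\keywords{Robbins-Monro conditions, reinforcement learning, non-monotone learning rate, local clock, persistent exploration, communicating Markov decision processes}

\maketitle

\section{Problem description}
\label{sec:1}
Algorithms such as $Q$-learning follow a trajectory $(x_t,a_t)$ of a Markov decision process (MDP) and correct only the estimate attached to the current state-action pair. The effective learning rate of a pair $(x,a)$ is therefore $\gamma_t=\alpha_t I_{\{x_t=x,a_t=a\}}$, and the classical convergence theorems require that
\begin{equation} \label{RM}
\sum_{t=0}^\infty \gamma_t=\infty,\qquad \sum_{t=0}^\infty\gamma_t^2<\infty\qquad\text{a.s.}
\end{equation}
We study these Robbins-Monro conditions in the setting of Rokhlin \cite{rokhlin}. The MDP is finite and communicating. The learning strategy may depend on the whole history, but its exploration is \emph{persistent}: the probabilities of all actions are bounded away from zero. The learning rate is a function of the global clock $t$ and the local clock $N_t$:
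\begin{equation} \label{rate}
\alpha_t=f(t,N_t(x_t)),\qquad N_t(x)=\sum_{k=0}^t I_{\{x_k=x\}},\qquad f:\mathbb Z_+\times\mathbb N\to(0,\infty).
\end{equation}

According to \cite{rokhlin}, the problem goes back to Bradtke \cite{bradtke}, who conjectured that $(\gamma_t)$ inherits the Robbins-Monro conditions from any deterministic sequence $(\alpha_t)$, and to Szepesv\'ari and Littman \cite{sl}, who remarked on the case of bounded inter-arrival times. The closest result known to us is \cite[Theorem 2]{rokhlin}: if $f$ is non-increasing in both arguments, then (\ref{RM}) follows from the conditions on the diagonal,
\begin{equation} \label{diag}
\sum_{t=1}^\infty f(t,t)=\infty,\qquad \sum_{t=1}^\infty f^2(t,t)<\infty.
\end{equation}
This covers the conjecture for monotone sequences. Later work has gone in other directions, such as finite-time bounds for $Q$-learning with smooth persistent strategies \cite{nanda} and the different behavior of average reward algorithms under the two clocks \cite{antrobius,blaser}.

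Monotonicity excludes cyclical schedules and restarts \cite{smith,sgdr}, as well as rates $b_t\,t/n$ normalized by the empirical frequency. What takes the place of the diagonal when it is dropped? Bounds on $N_t/t$ no longer help, since a strategy can steer the point $(t,N_t)$ into regions where $f$ is small or large. The steering is noisy, and the inter-arrival times are in general unbounded. We ask whether one may nevertheless check (\ref{RM}) as if they were deterministic and bounded.

The main result, Theorem \ref{th:2}, answers this question. For aperiodic MDP, one should add to the diagonal all deterministic sequences $(m_t)$ with increments in a compact subset of $(0,1)$, and require that
$$\sum_t f(t,m_t)=\infty,\qquad \sum_t f^2(t,m_t)<\infty.$$
The second requirement is necessary and sufficient for the second condition (\ref{RM}), whatever $f$ is. The same is true of the first one if $f(t,n+1)/f(t,n)$ is bounded away from $0$ and $\infty$. Nothing is assumed about the dependence on $t$. The easiest special case settles the Bradtke conjecture for persistent strategies (Corollary \ref{cor:1}). Theorem \ref{th:3} is a version for a single given MDP. Theorem \ref{th:4} shows that the bound on the ratio cannot be replaced by any bound tending to infinity: a persistent strategy can then exploit rare long inter-arrival times and achieve what no clock with bounded inter-arrival times can.

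\section{Markov decision processes and their local clocks}
\label{sec:2}
Let $X$, $A$ be finite sets of states and actions, and let $q(y|x,a)$ be a transition kernel. Put $\F_t=\sigma(x_0,a_0,\dots,x_t,a_t)$ and $\F=\sigma(\bigcup_t\F_t)$. An initial state $z$ and a strategy $\pi$ define a measure $\PP$ on $\F$ by
$$x_0=z,\qquad \PP(a_t=a|\F_{t-1},x_t)=\pi_t(a),\qquad \PP(x_{t+1}=y|\F_t)=q(y|x_t,a_t).$$
The strategy is persistent if $\pi_t(a)\ge c$ for all $t$, $a$ and some constant $c>0$, which may depend on the strategy.

For a reward function $R$ and a discount factor $\beta\in[0,1)$, the $Q$-learning recursion is
$$Q_{t+1}(x,a)=(1-\gamma_t)Q_t(x,a)+\gamma_t\bigl(R(x_t,a_t,x_{t+1})+\beta\max_{a'}Q_t(x_{t+1},a')\bigr).$$
The interest of (\ref{RM}) comes from the following result of \cite{jaakkola,tsitsiklis}.
\begin{theorem} \label{th:1}
If $\alpha_t\in(0,1]$ is $\F_t$-measurable and (\ref{RM}) holds for every pair $(x,a)$, then $Q_t$ converges a.s. to the optimal $Q$-function.
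\end{theorem}
The first condition (\ref{RM}) cannot be omitted. If $R=0$, $Q_0=1$ and $\alpha_t<1$, then $Q_t(x,a)\ge\prod_{s<t}(1-\gamma_s)$, which stays away from the true value $0$ when $\sum\gamma_t<\infty$.

An MDP is communicating if the matrix $\overline P(x,y)=|A|^{-1}\sum_a q(y|x,a)$ is irreducible (see \cite{filar} for equivalent definitions). We call the period $d$ of $\overline P$ the \emph{period of the MDP}, and we call the MDP aperiodic if $d=1$. Let $X_0\ni z,X_1,\dots,X_{d-1}$ be the cyclic classes. Under any strategy a state $x\in X_r$ can be visited only at the times $r+kd$. Fix such a state and an action $a$, and put
\begin{gather*}
\G_k=\F_{r+kd},\qquad \xi_k=I_{\{x_{r+kd}=x\}},\qquad \eta_k=\xi_k I_{\{a_{r+kd}=a\}},\\
S_k=\xi_0+\dots+\xi_k=N_{r+kd}(x),\qquad f_k(s)=f(r+kd,s).
\end{gather*}
Here and below $f$ is extended to real $s$ by $f(t,s)=f(t,\max\{1,\lfloor s\rfloor\})$. The conditions (\ref{RM}) for the pair $(x,a)$ become
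$$\sum_k f_k(S_k)\eta_k=\infty,\qquad \sum_k f_k^2(S_k)\eta_k<\infty\qquad\text{a.s.}$$
Note that $S_k=k+1$ if $X_r=\{x\}$.

\section{Robbins-Monro conditions for non-monotone learning rates}
\label{sec:3}
\begin{lemma} \label{lem:1}
For a communicating MDP and a persistent strategy there exist $M\in\mathbb N$ and $p>0$ such that $\PP(\eta_{k+M}=1|\G_k)\ge p$ for all $k$. If $|X_r|\ge2$, then also $\PP(\xi_{k+M}=0|\G_k)\ge p$.
\end{lemma}
\begin{proof}
We have $\PP(x_{t+1}=y|\F_{t-1},x_t)\ge c\overline P(x_t,y)$, and by induction
$$\PP(x_{t+n}=y|\F_{t-1},x_t)\ge c^n\overline P^{\,n}(x_t,y).$$
The restriction of $\overline P^{\,d}$ to $X_r$ is irreducible and aperiodic. So there are $M\ge2$ and $\delta>0$ with $\overline P^{\,(M-1)d}\ge\delta$ on $X_r\times X_r$. Take $t=r+(k+1)d$ and $n=(M-1)d$. Since $\G_k\subset\F_{t-1}$, both assertions hold with $p=c^{n+1}\delta$.
\end{proof}

The next lemma is a discrete variant of an argument of Jeulin \cite{jeulin}. Unlike the conditional Borel-Cantelli lemma, it allows $E_k$ and $Z_k$ to depend on the whole future.
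\begin{lemma} \label{lem:2}
Let $w_k\in[0,\infty)$ be $\G_k$-measurable, let $E_k\in\F$, and let $Z_k\ge0$ be $\F$-measurable.
\begin{itemize}
\item[(a)] If $\PP(E_k|\G_k)\ge p>0$ for all $k$, then a.s. $\sum w_kI_{E_k}<\infty$ implies $\sum w_k<\infty$.
\item[(b)] If $\EE(Z_k|\G_k)\le C$ for all $k$, then a.s. $\sum w_k<\infty$ implies $\sum w_kZ_k<\infty$.
\item[(c)] If the $w_k$ are deterministic, $\sum w_k=\infty$ and $\PP(E_k)\ge p>0$ for all large $k$, then $\sum w_kI_{E_k}=\infty$ with positive probability.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $b\in\mathbb N$ put $B=\{\sum w_kI_{E_k}\le b\}$. Then
$$b\ge\EE\sum_k w_kI_{B\cap E_k}\ge\EE\sum_k w_k\bigl(\PP(B|\G_k)+p-1\bigr)^+.$$
By L\'evy's theorem $\PP(B|\G_k)\to1$ a.s. on $B$. Hence $\sum w_k<\infty$ a.s. on $B$.

(b) For every $b$ we have $\EE\sum_k w_kZ_kI_{\{w_0+\dots+w_k\le b\}}\le Cb$.

(c) Otherwise $\PP(B)\ge1-p/2$ for some $b$, and $b\ge\sum w_k\PP(B\cap E_k)=\infty$.
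\end{proof}

The key step is to approximate the local clock by a sequence with prescribed bounds on its increments. We use the inf-convolution formula for Lipschitz extensions \cite{mcshane}, arranged so that the error at time $k$ is bounded in terms of the future increments only. The resulting sequence is not adapted.
\begin{lemma} \label{lem:3}
Let $0<u<v<1$, $K>1$, $\lambda<1$ and $L\in\mathbb N$ be such that for all $k$
\begin{equation} \label{drift}
\EE\bigl(K^{uL-(S_{k+L}-S_k)}\big|\G_k\bigr)\le\lambda,\qquad \EE\bigl(K^{S_{k+L}-S_k-vL}\big|\G_k\bigr)\le\lambda.
\end{equation}
Then there exist a random sequence $(\mu_k)$ and a constant $C$ such that a.s.
\begin{equation} \label{shadow}
u\le\mu_{k+1}-\mu_k\le v,\qquad \EE\bigl(K^{|\mu_k-S_k|}\big|\G_k\bigr)\le C,\qquad k\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Consider the non-negative variables
$$D_k^-=\sup_{l\ge k}\{u(l-k)-(S_l-S_k)\},\qquad D_k^+=\sup_{l\ge k}\{S_l-S_k-v(l-k)\}.$$
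The expressions in braces change by at most $1$ when $l$ increases by $1$. Iterating (\ref{drift}), we get
$$\EE\bigl(K^{D_k^-}\big|\G_k\bigr)\le K^L\sum_{j\ge0}\EE\bigl(K^{ujL-(S_{k+jL}-S_k)}\big|\G_k\bigr)\le\frac{K^L}{1-\lambda},$$
and the same bound for $D_k^+$. Put
$$\mu_k=\inf_{l\ge0}\phi_l(k),\qquad \phi_l(k)=S_l+D_l^++\max\{u(k-l),v(k-l)\}.$$
If $l\le k$, then $\phi_l(k)\ge S_k$ by the definition of $D_l^+$. If $l>k$, then $\phi_l(k)\ge S_l-u(l-k)\ge S_k-D_k^-$. Since also $\mu_k\le\phi_k(k)$, we have
$$S_k-D_k^-\le\mu_k\le S_k+D_k^+.$$
This gives the second inequality (\ref{shadow}) with $C=2K^L/(1-\lambda)$. The first one follows by taking the infimum over $l$ in $\phi_l(k)+u\le\phi_l(k+1)\le\phi_l(k)+v$.
\end{proof}

For the divergence condition we will assume that, for some $K>1$,
\begin{equation} \label{ratio}
\frac1K\le\frac{f(t,n+1)}{f(t,n)}\le K,\qquad t\ge0,\quad n\ge1.
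\end{equation}
Then $f(t,s)\le K^{|s-s'|+1}f(t,s')$ for all real $s$, $s'$.

\begin{lemma} \label{lem:4}
Let the MDP be communicating, let the strategy be persistent, and assume (\ref{ratio}). Then a.s. the series $\sum f_k(S_k)\eta_k$ and $\sum f_k(S_k)$ converge or diverge together. The same is true for $f^2$.
\end{lemma}
\begin{proof}
The variable $w_k=f_{k+M}(S_k)$ is $\G_k$-measurable and differs from $f_{k+M}(S_{k+M})$ by a factor of at most $K^M$. Apply Lemma \ref{lem:1} and Lemma \ref{lem:2}(a) with $E_k=\{\eta_{k+M}=1\}$. The function $f^2$ satisfies (\ref{ratio}) with the constant $K^2$.
\end{proof}

We call a deterministic real sequence $(m_k)_{k\ge0}$ a \emph{test clock} if either $m_k=k+1$ for all $k$ (the diagonal), or for some $\rho>0$
\begin{equation} \label{clock}
\rho\le m_{k+1}-m_k\le1-\rho,\qquad k\ge0.
\end{equation}
In both cases the intervals between the jumps of $\lfloor m_k\rfloor$ are bounded. We say that a condition holds \emph{for the period $d$} if it holds for every communicating MDP of period $d$, every initial state, every persistent strategy and every pair $(x,a)$.

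\begin{theorem} \label{th:2}
Let $d\in\mathbb N$ and let the learning rate be given by (\ref{rate}).
\begin{itemize}
\item[(a)] Assume (\ref{ratio}). The first condition (\ref{RM}) holds for the period $d$ if and only if
\begin{equation} \label{T1}
\sum_{k=0}^\infty f(r+kd,m_k)=\infty
\end{equation}
for all $r\in\{0,\dots,d-1\}$ and all test clocks $m$.
\item[(b)] Let $f$ be arbitrary. The second condition (\ref{RM}) holds for the period $d$ if and only if
\begin{equation} \label{T2}
\sum_{k=0}^\infty f^2(r+kd,m_k)<\infty
\end{equation}
for all $r\in\{0,\dots,d-1\}$ and all test clocks $m$.
\end{itemize}
\end{theorem}
\begin{proof}
In part (a) let $K$ be the constant from (\ref{ratio}). In part (b) put $K=2$.

\emph{Sufficiency.} Let $|X_r|\ge2$. Take $L=M$, $u=\rho$, $v=1-\rho$. The exponents in (\ref{drift}) do not exceed $\rho M-\xi_{k+M}$ and $\rho M-(1-\xi_{k+M})$ respectively. By Lemma \ref{lem:1} both expectations are at most
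$$\lambda=K^{\rho M}(1-p+p/K),$$
and $\lambda<1$ for small $\rho$. Let $\mu$ be the sequence from Lemma \ref{lem:3}. If $|X_r|=1$, put $\mu_k=S_k=k+1$. In both cases almost every trajectory of $\mu$ is a test clock, and the second inequality (\ref{shadow}) holds.

(a) Applying (\ref{T1}) to each trajectory of $\mu$, we obtain
$$\infty=\sum_k f_k(\mu_k)\le K\sum_k f_k(S_k)K^{|\mu_k-S_k|}\qquad\text{a.s.}$$
By Lemma \ref{lem:2}(b), $\sum f_k(S_k)=\infty$ a.s. It remains to use Lemma \ref{lem:4}.

(b) The case $|X_r|=1$ is immediate. Let $|X_r|\ge2$. By (\ref{shadow}) there is $b\in\mathbb N$ such that the events $E_k=\{|\mu_k-S_k|\le b\}$ satisfy $\PP(E_k|\G_k)\ge1/2$. On $E_k$ we have $S_k=\lfloor\mu_k+i\rfloor$ for some integer $i$ with $|i|\le b$. The sequences $\mu+i$ are also test clocks, so
$$\sum_k f_k^2(S_k)I_{E_k}\le\sum_{i=-b}^b\sum_k f_k^2(\mu_k+i)<\infty\qquad\text{a.s.}$$
By Lemma \ref{lem:2}(a), $\sum f_k^2(S_k)<\infty$ a.s.

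\emph{Necessity.} For the deterministic cycle of length $d$ with one action we have $S_k=k+1$ and $\eta_k=1$. This gives (\ref{T1}), (\ref{T2}) for the diagonal.

Let $m$ satisfy (\ref{clock}). Consider the MDP with $X=\mathbb Z_d\times\{0,1\}$, $A=\{0,1\}$, in which an action $a'$ moves $(i,y)$ to $(i+1,a')$. It is communicating and has period $d$. Take $z=(0,0)$, $x=(r,1)$, $a=1$. Then $\xi_{k+1}$ equals the action taken at time $r+(k+1)d-1$, when $S_k$ is already known. Let this action be $I_{\{S_k<m_k\}}$ with probability $1-c$, and let the actions at all other times be uniform. Here $c\in(0,1/2)$ is so small that $K^{-\rho}+cK<1$.

Put $Y_k=S_k-m_k$. We always have $|Y_{k+1}|\le|Y_k|+1$. If $|Y_k|\ge1$, then $|Y_{k+1}|\le|Y_k|-\rho$ with probability $1-c$, given $S_0,\dots,S_k$. Hence
$$\EE K^{|Y_{k+1}|}\le(K^{-\rho}+cK)\,\EE K^{|Y_k|}+K^2,$$
and, as usual in drift analysis \cite{hajek}, $C'=\sup_k\EE K^{|Y_k|}<\infty$.

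(a) If (\ref{T1}) fails, then $\EE\sum f_k(S_k)\le KC'\sum f_k(m_k)<\infty$, and $\sum\gamma_t<\infty$ a.s.

(b) Choose $b$ with $\PP(|Y_k|\le b)\ge1/2$ for all $k$, and $n\in\mathbb N$ with $\rho n\ge b+2$. If $k\ge n$ and $|Y_{k-n}|\le b$, then
$$1\le\rho n-b-1\le\lfloor m_k\rfloor-S_{k-n}\le(1-\rho)n+b\le n.$$
So some values of $\xi_{k-n+1},\dots,\xi_k$ with $\xi_k=1$ lead to $S_k=\lfloor m_k\rfloor$. It follows that
$$\PP(S_k=\lfloor m_k\rfloor,\ \eta_k=1)\ge c^{n+1}/2.$$
If (\ref{T2}) fails, then $\sum\gamma_t^2=\infty$ with positive probability, by Lemma \ref{lem:2}(c) with $w_k=f_k^2(m_k)$.
\end{proof}

For example, let $f(t,n)=b_tn^{-\kappa}$ with any $b_t>0$ and any $\kappa\in\mathbb R$. Every test clock grows linearly. So (\ref{RM}) holds for the period $1$ if and only if $\sum b_tt^{-\kappa}=\infty$ and $\sum b_t^2t^{-2\kappa}<\infty$.

In general neither the diagonal nor all straight lines are enough. Let $f=1$ for $t<3$ and
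\begin{equation} \label{example}
f(t,n)=\frac1t\left(\min\Bigl\{1,\Bigl(\frac nt-\psi(t)\Bigr)^2\Bigr\}+\frac1{\ln^2t}\right),\qquad \psi(t)=\frac12+\frac14\sin\ln t,
\end{equation}
for $t\ge3$. Conditions (\ref{ratio}) and (\ref{T2}) hold. Moreover, $\sum f(t,m_t)=\infty$ whenever $m_t/t$ has a limit. By Lemma \ref{lem:4}, in an aperiodic MDP this rate satisfies (\ref{RM}) for every stationary persistent strategy. However, $m_t=t\psi(t)$, $m_0=0$, is a test clock along which the series converges. So (\ref{RM}) fails for some persistent strategy in a two-state MDP.

For the global clock alone we obtain the exact scope of the Bradtke conjecture.
\begin{corollary} \label{cor:1}
Let the MDP be communicating with period $d$, let the strategy be persistent, and let $\alpha_t>0$ be deterministic. For $x\in X_r$ we have $\sum\gamma_t=\infty$ a.s. if $\sum_k\alpha_{r+kd}=\infty$, and $\sum\gamma_t<\infty$ a.s. otherwise. Consequently, (\ref{RM}) holds for all sequences with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ if and only if $d=1$.
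\end{corollary}
\begin{proof}
The first assertion is Lemma \ref{lem:4} for $f(t,n)=\alpha_t$. It covers the case $d=1$, since $\gamma_t\le\alpha_t$. For $d\ge2$ take $\alpha_t=2^{-t}$ if $t\equiv r\pmod d$, and $\alpha_t=1/(t+1)$ otherwise.
\end{proof}

Monotonicity in the local clock alone makes (\ref{ratio}) unnecessary.
\begin{corollary} \label{cor:2}
Let $n\mapsto f(t,n)$ be non-increasing for each $t$. Then (\ref{RM}) holds for the period $d$ if and only if
$$\sum_k f(r+kd,k+1)=\infty,\qquad\sum_k f^2(r+kd,\rho k)<\infty$$
for all $r\in\{0,\dots,d-1\}$ and $\rho\in(0,1)$.
\end{corollary}
\begin{proof}
The first relation is necessary because of the deterministic cycle. It is sufficient for the first condition (\ref{RM}) by Corollary \ref{cor:1}, since $f_k(S_k)\ge f_k(k+1)$. The second relation is equivalent to (\ref{T2}), since $\rho k$ is a test clock and every test clock eventually exceeds $\rho k$ for some $\rho$.
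\end{proof}
If $f$ is also non-increasing in $t$, these relations reduce to (\ref{diag}), and we recover \cite[Theorem 2]{rokhlin}.

\section{Robbins-Monro conditions for a given Markov decision process}
\label{sec:4}
Now fix a communicating MDP, an initial state and a pair $(x,a)$, so that $d$ and $r$ are fixed. For a stationary strategy $g(a'|y)>0$ denote by $\nu_g$ the invariant distribution of the state process. Put
$$J(x)=\{d\,\nu_g(x): g>0\}\subset(0,1].$$
The measures $\omega(y,a')=\nu_g(y)g(a'|y)$ are exactly the strictly positive probability solutions of the equations $\sum_{a'}\omega(y,a')=\sum_{y',a'}\omega(y',a')q(y|y',a')$. They form a relatively open convex set. Hence $J(x)$ is a single point or an open interval. The second case means that the frequency of $x$ can be controlled.

\begin{theorem} \label{th:3}
Let $J(x)$ be an open interval. Assume (\ref{ratio}), and assume that $f(t,n+1)/f(t,n)\to1$ as $n\to\infty$, uniformly in $t$. Then the first (respectively, second) condition (\ref{RM}) holds for all persistent strategies if and only if (\ref{T1}) (respectively, (\ref{T2})) holds for every sequence $m$ whose increments lie in a compact subset of $J(x)$.
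\end{theorem}
\begin{proof}
We will use two observations. First, since $e^s\le1+s+s^2$ for $|s|\le1$,
\begin{equation} \label{small}
|Z|\le L,\quad\EE Z\le-1\quad\Longrightarrow\quad\EE e^{\theta Z}\le1-\theta/2,\qquad\theta=\frac1{2L^2},
\end{equation}
and the same is true for conditional expectations. Second, $S_k\to\infty$ a.s. by Lemmas \ref{lem:1} and \ref{lem:2}(a). So, for any $\theta>0$ and any sequence $s_k\to\infty$, our assumption on $f$ gives
\begin{equation} \label{slow}
|\ln f_k(s_k)-\ln f_k(S_k)|\le\theta(|s_k-S_k|+1)\qquad\text{for all large }k.
\end{equation}

\emph{Sufficiency.} Let $\pi_t\ge c$. Then $\pi_t$ is a convex combination of the distributions $g_b(a')=c+(1-c|A|)I_{\{a'=b\}}$, $b\in A$. For the kernel $q_c(y'|y,b)=\sum_{a'}g_b(a')q(y'|y,a')$ every stationary strategy induces an irreducible chain. Hence the average cost optimality equation
$$\nu+h(y)=I_{\{y=x\}}+\min_{b\in A}\sum_{y'}q_c(y'|y,b)h(y'),\qquad y\in X,$$
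has a solution $(\nu,h)$: see \cite[Theorem 8.4.3]{puterman}. Let $g>0$ be a stationary strategy attaining the minimum. Integration with respect to $\nu_g$ gives $\nu=\nu_g(x)$, so $u'=d\nu\in J(x)$. Furthermore,
$$\EE\bigl(I_{\{x_t=x\}}+h(x_{t+1})-h(x_t)\,\big|\,\F_{t-1},x_t\bigr)\ge\nu.$$
Sum these inequalities over $r+kd<t\le r+(k+L)d$, and argue similarly with the maximum in place of the minimum. We get $u',v'\in J(x)$ and $C$ such that
$$u'L-C\le\EE(S_{k+L}-S_k|\G_k)\le v'L+C\qquad\text{for all }k,L.$$

Take $u<u'$ and $v>v'$ in $J(x)$. For large $L$, (\ref{small}) shows that (\ref{drift}) holds with $e^\theta$ in place of $K$. Lemma \ref{lem:3} provides a sequence $\mu$ with increments in $[u,v]\subset J(x)$. The sufficiency arguments (a), (b) of Theorem \ref{th:2} now apply, with (\ref{slow}) used to compare $f_k(\mu_k)$ and $f_k(S_k)$.

\emph{Necessity.} Let $m$ have increments in $[u,v]\subset J(x)$, and put $Y_k=S_k-m_k$. Choose $g_\pm>0$ with $d\nu_{g_-}(x)<u$ and $d\nu_{g_+}(x)>v$. Use uniform actions before time $r$. On the block $r+jLd\le t<r+(j+1)Ld$ use $g_+$ if $Y_{jL}<0$, and $g_-$ otherwise.

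The variable $|Y_{(j+1)L}|-|Y_{jL}|$ is bounded by $L$ in absolute value. By the ergodic theorem, for large $L$ its conditional mean, given the states up to the start of the block, is at most $-1$ on $\{|Y_{jL}|\ge L\}$. By (\ref{small}),
$$\EE e^{\theta|Y_{(j+1)L}|}\le(1-\theta/2)\,\EE e^{\theta|Y_{jL}|}+e^{2\theta L}.$$
Therefore $\sup_k\EE e^{\theta|Y_k|}<\infty$.

If (\ref{T1}) fails, then $\sum e^{\theta|Y_k|}f_k(m_k)<\infty$ a.s., and $\sum f_k(S_k)<\infty$ a.s. by (\ref{slow}). If (\ref{T2}) fails, apply Lemma \ref{lem:2}(c) with $w_k=f_k^2(m_k)$ and $E_k=\{|Y_k|\le b\}$ for large $b$. Together with (\ref{ratio}) it shows that $\sum f_k^2(S_k)=\infty$ with positive probability. Lemma \ref{lem:4} completes the proof.
\end{proof}

Thus, for these learning rates, the transition kernel matters only through $d$, $r$ and the two endpoints of $J(x)$.

\section{Learning rates with unbounded ratios}
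\label{sec:5}
Part (b) of Theorem \ref{th:2} needs no regularity, and one might expect the same of part (a). In fact the constant in (\ref{ratio}) cannot be allowed to grow at all. Consider the aperiodic MDP
\begin{equation} \label{two}
X=A=\{0,1\},\qquad x_0=0,\qquad x_{t+1}=a_t.
\end{equation}

\begin{theorem} \label{th:4}
Let $1\le K_t\to\infty$. There exists $f:\mathbb Z_+\times\mathbb N\to(0,1)$ such that
\begin{itemize}
\item[(i)] $\sup_nf(t,n)\le K_t\inf_nf(t,n)$ for all $t$, and $\sum_t\sup_nf^2(t,n)<\infty$;
\item[(ii)] $\sum_tf(t,m_t)=\infty$ if $m$ is a test clock, or the counting function of any infinite set of times with bounded gaps;
\item[(iii)] $\sum_tf(t,N_t(1))I_{\{x_t=1\}}<\infty$ a.s. for some persistent strategy in the MDP (\ref{two}).
\end{itemize}
\end{theorem}
\begin{proof}
We make $f$ large on a wall with many narrow openings. To pass through an opening, one has to avoid the state $1$ almost entirely for a long time. A persistent strategy seldom manages this, but it can abandon a failed attempt safely and try again.

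Put $Y_t=t-2N_t(1)$. Then $Y_0=0$ and $Y_{t+1}=Y_t+1-2a_t$. The strategy has two modes. In the \emph{return} mode $Y$ steps towards $0$ (upwards, if $Y=0$) with probability $15/16$. In the \emph{ascent} mode it steps upwards with probability $15/16$. Thus $c=1/16$. Since $\frac{15}{16}\cdot\frac14+\frac1{16}\cdot4\le\frac12$, one return step gives $\EE(4^{|Y_{t+1}|}\,|\,Y_0,\dots,Y_t)\le\frac12 4^{|Y_t|}+4$. After $n$ return steps we get
\begin{equation} \label{return}
\EE(4^{|Y_{t+n}|}\,|\,Y_0,\dots,Y_t)\le2^{-n}4^{|Y_t|}+8.
\end{equation}
Similarly, after $n$ ascent steps,
\begin{equation} \label{ascent}
\PP(Y_{t+n}\le Y_t\,|\,Y_0,\dots,Y_t)\le\EE(4^{Y_t-Y_{t+n}}\,|\,Y_0,\dots,Y_t)\le2^{-n}.
\end{equation}

(a) \emph{The wall.} For an integer $j\ge2$ put
$$\ell=j^2,\qquad\sigma=(15/16)^{2\ell},\qquad T=\lceil4j/\sigma\rceil,\qquad U=U_j=8\ell T.$$
A \emph{stage of order $j$} is a time interval $[\tau,\tau+4U)$ with even $\tau$. It consists of $T$ \emph{rounds} of length $8\ell$, followed by $3U$ further steps. Let $s\in\{0,\dots,8\ell-1\}$ be the time elapsed in the current round. The wall of the stage is the set of points $(t,y)$ of the following kinds:
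\begin{itemize}
\item $t=\tau$ and $y>\ell$, or $t=\tau+U$ and $y\le2\ell$;
\item $t$ belongs to a round, $s\le\ell$ and $\ell<y\le2\ell$;
\item $t$ belongs to a round, $s\ge2\ell+j$ and $y=2\ell$.
\end{itemize}

Suppose that an integer path $(y_t)$ with steps $\pm1$ avoids the wall. Then $y_\tau\le\ell$ and $y_{\tau+U}>2\ell$. Its first visit to the level $2\ell$ after $\tau$ occurs in some round, with $\ell<s<2\ell+j$. At the moment $s=\ell$ of this round the path is below $2\ell$, and hence not above $\ell$. So the path rises by at least $\ell$ in fewer than $\ell+j$ steps.

For any $m$ from (ii) there is $\rho\in(0,1/2]$ with $\lfloor m_{t+n}\rfloor-\lfloor m_t\rfloor\ge\rho n-1$ for all $t$, $n$. The path $y_t=t-2\lfloor m_t\rfloor$ has steps $\pm1$ and rises by at most $(1-2\rho)n+2$ in $n$ steps. For large $j$ we have $(1-2\rho)(j^2+j)+2<j^2$. Thus this path meets the wall in every stage of sufficiently large order.

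(b) \emph{The strategy in one stage.} Until a success occurs, act as follows. A round starting at $Y\ne0$ is spent in the return mode. A round starting at $Y=0$ begins in the ascent mode. If one of its first $2\ell$ steps is downward, switch at once to the return mode for the rest of the round. If all of them are upward, declare a \emph{success} and keep the ascent mode until time $\tau+U$. In every case the last $3U$ steps of the stage are made in the return mode.

Assume that $\EE4^{|Y_\tau|}\le9$. This bound is passed on to the next stage, since by (\ref{return})
$$\EE4^{|Y_{\tau+4U}|}\le2^{-3U}4^U\cdot9+8\le9.$$

Let $B_k$ be the event that there is no success in the first $k$ rounds, and put $e_k=\EE(4^{|Y_{\tau+8\ell k}|}\,|\,B_k)$. A failed ascent ends with $|Y|\le2\ell$ and is followed by at least $6\ell$ return steps in the same round. Applying (\ref{return}) to both kinds of rounds, we obtain
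$$e_{k+1}\PP(B_{k+1})\le2^{-8\ell}e_k\PP(B_k)+(8+2^{-2\ell})\PP(B_{k+1}).$$
Since $\PP(B_{k+1})\ge\PP(B_k)/16$ and $\ell\ge4$, induction gives $e_k\le9$. At the start of a round $Y$ is even. So, given $B_k$, round $k+1$ starts at $0$ with probability at least $1-9/16>1/4$. It follows that $\PP(B_{k+1})\le(1-\sigma/4)\PP(B_k)$, whence
\begin{equation} \label{rounds}
\sum_{k<T}\PP(B_k)\le\frac4\sigma,\qquad\PP(B_T)\le e^{-j}.
\end{equation}

(c) \emph{The number of hits.} We claim that the expected number of times at which $(t,Y_t)$ lies on the wall of the stage is at most $C2^{-j}$, where $C$ is an absolute constant.

Condition on $B_k$ and consider the moment $s$ of round $k+1$. Let $s\le\ell$. A hit requires $Y>\ell$, which is impossible if the round starts at $0$. By (\ref{return}) and $e_k\le9$, its probability is at most $17\cdot4^{-\ell}$. This includes the time $t=\tau$. For $\ell<s<2\ell+j$ there is no wall.

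Let $s\ge2\ell+j$. The first downward step of an ascent is the $i$-th one with probability $(15/16)^{i-1}/16$, and after it $|Y|\le i$. By (\ref{return}), at the moment $s$
$$\EE(4^{|Y|}I_{B_{k+1}}\,|\,B_k)\le17+\sum_{i=1}^{2\ell}\frac1{16}\Bigl(\frac{15}{16}\Bigr)^{i-1}2^{i-s}4^i\le17+\sigma\,8^{2\ell}\,2^{-s}.$$
So the probability that the round is unsuccessful and $Y=2\ell$ at this moment is at most $17\cdot4^{-2\ell}+\sigma2^{2\ell-s}$.

Sum over $s$ and $k$, and use (\ref{rounds}). The expected number of hits that occur during the rounds and before a success is at most
$$\frac4\sigma\bigl(136\,\ell\,4^{-\ell}+\sigma2^{1-j}\bigr)\le544\,\ell\,3^{-\ell}+2^{3-j}\le552\cdot2^{-j}.$$
Here we used $\sigma\ge(3/4)^\ell$ and $\ell3^{-\ell}\le2^{-\ell}$.

At the time $t_0$ of a success $Y_{t_0}=2\ell$. All remaining points of the wall satisfy $t_0+j\le t\le\tau+U$ and $y\le2\ell$. By (\ref{ascent}) they contribute at most $\sum_{n\ge j}2^{-n}=2^{1-j}$. Finally, the time $\tau+U$ in the absence of a success contributes at most $\PP(B_T)\le2^{-j}$. The claim follows.

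(d) \emph{The learning rate.} Put $H_j=2^jU_j$. Choose successively an even number $\tau_2$ and integers $n_j\ge H_j$, $j\ge2$, so large that, with $\tau_{j+1}=\tau_j+4U_jn_j$, we have $K_t\ge H_j$ for all $t\ge\tau_j$. For $t<\tau_2$ put $f=1/2$ and use the return mode, so that $\EE4^{|Y_{\tau_2}|}\le9$. Divide $[\tau_j,\tau_{j+1})$ into $n_j$ stages of order $j$. On this interval put
$$f(t,n)=\begin{cases}1/n_j,&\text{if }(t,t-2n)\text{ lies on the wall of the current stage},\\ 1/(n_jH_j),&\text{otherwise}.\end{cases}$$

The first part of (i) holds by the choice of $\tau_j$. The second holds because the interval $[\tau_j,\tau_{j+1})$ contributes at most $4U_j/n_j\le2^{2-j}$. By (a), for all large $j$ this interval contributes at least $1$ to the series in (ii). By (c), its expected contribution to the series in (iii) is at most $C2^{-j}+4U_j/H_j=(C+4)2^{-j}$, which is summable.
\end{proof}

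By the observation after Theorem \ref{th:1}, $Q$-learning with this learning rate and this strategy can fail to converge.

For arbitrary $f$, no other family of deterministic sequences $m_t\in\mathbb N$ can make (\ref{T1}) an exact criterion for the period $1$. Indeed, suppose that $m_t\ne t+1$ infinitely often. Put $f(t,m_t)=2^{-t}$, and $f=1$ elsewhere. Then (\ref{T1}) fails for $m$, but the first condition (\ref{RM}) holds for the period $1$. For one state this follows from Corollary \ref{cor:1}. For two or more states, aperiodicity gives first-return loops at $x$ of two different lengths $i$, $i'$. From $x$ one can thus reach $x$ in exactly $ii'$ steps with two different values of the local clock. By Lemma \ref{lem:1}, the event $\{x_t=x,a_t=a,N_t(x)\ne m_t\}$ has probability bounded away from zero, given $\F_{t-M-ii'}$. By Lemma \ref{lem:2}(a) it occurs infinitely often. So an exact family could contain only sequences that eventually coincide with the diagonal, and these are not enough in view of (\ref{example}).

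Two cases are left without a criterion. One is the divergence condition for functions $f$ that neither satisfy (\ref{ratio}) nor are non-increasing in $n$. As we have just seen, it calls for a test of a different kind. The other is a given MDP for which $J(x)$ is a single point, where Theorem \ref{th:2} provides only sufficient conditions. There a strategy can influence the fluctuations of the local clock but not its speed, and it is natural to ask for a test on the scale $\sqrt t$.

\end{document}
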